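# Submodular Rank: Approximation Thresholds and Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a set function can be optimized when only its submodular or supermodular rank is bounded. For non-negative functions of submodular rank $r$ with known partial orders, the best approximation ratio attainable with polynomially many value queries is exactly $2^{1-2^r}$. For supermodular rank $r$ it is exactly $2^{1-2^{r-1}}$. We also describe the trade-off at exponential query budgets. For submodular rank, blind random sampling is optimal up to an absolute constant. For supermodular rank, enumerating whole blocks of variables is nearly optimal. For monotone functions under a cardinality constraint, the best worst-case ratio is $n^{-(2^r-1)/2}$ up to logarithmic factors. Finally, we show that minimization takes $2^{(1-2^{1-r})n}$ queries, up to polynomial factors.

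## 1 Introduction

The limits of submodular optimization are well understood. A submodular function can be minimized in polynomial time [7]. A non-negative one can be maximized with ratio $1/2$ [2], and any larger constant requires exponentially many queries [6]. A monotone one can be maximized under a cardinality constraint with ratio $1-e^{-1}$ [10]. Guarantees for more general functions have been given in terms of the submodularity ratio [3], the supermodular degree [4], and the curvature of a supermodular summand [1].

Sonthalia, Seigal and Montúfar [11] introduced the *submodular rank*. It is the least number of summands in a decomposition into functions that are each submodular for some product order on $\{0,1\}^n$. They showed that it never exceeds $\lceil\log_2 n\rceil+1$. Their optimization guarantees concern a different quantity, the *elementary* rank, in which each order reverses at most one coordinate. The elementary rank can be linear in $n$ for a function of rank one.

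We ask what a bound on the rank itself is worth for optimization. To our knowledge, this has not been studied. A function of rank $r$ is submodular, after reversing some coordinates, in each of $2^{r-1}$ blocks of variables. One can therefore guess all blocks but one and optimize the last. We show that, with the right way of guessing, this is optimal or nearly optimal for each problem below.

**Main contributions**

- We find the exact approximation thresholds for maximizing non-negative functions of every submodular and supermodular rank (Theorem 10). For submodular ranks $1,2,3$ they are $1/2,\ 1/8,\ 1/128$.
- We show that with about $2^{(1-H(q))n}$ queries, where $H$ is the binary entropy, the best ratio for submodular rank $r$ is $q^{2^r}$ up to an absolute constant (Theorem 12). We give the corresponding trade-off for supermodular rank (Theorem 13).
- For monotone functions and a cardinality bound $m$, we show that the best ratio is $\max(1/m,m/n)^{2^r-1}$ up to logarithmic factors (Theorem 15).
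- We determine the query complexity of minimization over every Minkowski sum of submodular cones, up to polynomial factors (Theorem 16). The hard instances come from parity checks.

The algorithms combine standard tools, and most of the work is in the lower bounds. These hide a random optimum, as in [6, 12]. The smoothing step in Theorem 10 is that of Vondrák's symmetry gap method [13]. Functions that are submodular in each of two blocks also appear in work on minimax problems [9].

All our lower bounds hold even if the orders are given. The algorithms in Theorems 12 and 15 do not need the orders. One limitation is that the algorithm in Theorem 10 does need them. Without them, we determine the threshold for submodular rank only within a factor of two.

## 2 Sums of Submodular Cones

We identify subsets of $[n]$ with points of $\{0,1\}^n$. For distinct $i,j\notin S$, write
$$\partial_{ij}f(S)=f(S\cup\{i,j\})-f(S\cup\{i\})-f(S\cup\{j\})+f(S).$$

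**Definition 1** ([11]). Given a sign vector $\tau\in\{\pm1\}^n$, a function $f$ is *$\tau$-submodular* if $\tau_i\tau_j\partial_{ij}f\le0$ for all $i\ne j$. It has *submodular rank* at most $r$ if $f=f_1+\dots+f_r$, where each $f_s$ is $\tau^{(s)}$-submodular for some $\tau^{(s)}$. We call $\tau^{(1)},\dots,\tau^{(r)}$ the *orders*. The *supermodular rank* of $f$ is the submodular rank of $-f$.

**Definition 2.** Give coordinate $i$ the label $(\tau_i^{(1)}\tau_i^{(s)})_{s=2}^r$. The *blocks* of the orders are the classes of coordinates with equal labels.

Throughout, $k=2^{r-1}$. There are at most $k$ blocks. Every partition into at most $k$ blocks occurs, with any prescribed $\tau^{(1)}$. The next lemma restates the description of Minkowski sums in [11].

**Lemma 3.** *A function $f$ has a decomposition with orders $\tau^{(1)},\dots,\tau^{(r)}$ if and only if $\tau^{(1)}_i\tau^{(1)}_j\partial_{ij}f\le0$ whenever $i\ne j$ lie in the same block.*

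*Proof.* Within a block, $\tau_i^{(s)}\tau_j^{(s)}$ does not depend on $s$. This gives necessity.

For sufficiency, take a pair $i,j$ in different blocks and choose $s\ge2$ with $\tau_i^{(s)}\tau_j^{(s)}=-\tau_i^{(1)}\tau_j^{(1)}$. Put the term $M\tau_i^{(1)}\tau_j^{(1)}x_ix_j$ into $f_s$, where $M>0$. After doing this for all such pairs, each $f_s$ is $\tau^{(s)}$-submodular. For large $M$, the remainder $f_1=f-f_2-\dots-f_r$ is $\tau^{(1)}$-submodular. ∎

**Example 4.** Let $|A|=n/2$ and $f(S)=|S\cap A|\cdot|S\setminus A|$. This monotone function has submodular rank one. Its elementary submodular rank is $n/2+1$, its supermodular degree is $n/2$, and its submodularity ratio is zero.

In unconstrained problems we complement coordinates so that $\tau^{(1)}=(1,\dots,1)$. Lemma 3 then says that $f$ is submodular in each block when the other blocks are fixed.

Algorithms may be randomized and access $f$ through value queries. An algorithm has *ratio* $\alpha$ if its expected value is at least $\alpha$ times the optimum on every instance. Unless stated otherwise, $r$ and the accuracy parameters are fixed and $n\to\infty$. We use two standard facts for lower bounds.

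**Lemma 5.** *Let $f_*$ be a fixed function and $f_O$ a random function. Suppose that $\Pr[f_O(S)\ne f_*(S)]\le\eta$ for every $S$. An algorithm making at most $Q$ queries to $f_O$ returns a set on which $f_O\ne f_*$ with probability at most $(Q+1)\eta$.*

*In particular, if $0\le f_*\le a$ on feasible sets and every $f_O$ has optimum at least $b>0$, then the ratio is at most $a/b+(Q+1)\eta$.*

*Proof.* Fix the random bits and run the algorithm on $f_*$. With probability at least $1-(Q+1)\eta$, the two functions agree on its queries and its output. The run on $f_O$ is then identical. ∎

**Lemma 6.** *Partition $[n]$ into classes. Let $f(S)=F(v)$, where $v_a$ is a positive multiple of the number of elements of $S$ in class $a$, and $F$ has Lipschitz gradient on the corresponding box. If $F_{ab}\le0$ almost everywhere, then $\partial_{ij}f\le0$ for distinct $i$ in class $a$ and $j$ in class $b$. Here $a=b$ is allowed, and the same holds with both inequalities reversed.*

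*Proof.* The derivative $F_a$ is non-increasing in $v_b$. Hence so is every increment of $F$ in direction $a$. ∎

For a finite family of functions with common orders, the proof of Lemma 3 gives common summands $f_2,\dots,f_r$. Our lower bounds therefore also hold when each summand has its own oracle.

## 3 Maximization of Non-negative Functions

We first recall the results for a single block.

**Theorem 7** (Feige, Mirrokni and Vondrák [6, Lemma 2.3]). *Let $g$ be non-negative and submodular. If each coordinate of $X$ agrees with a fixed set $O$ independently with probability $q$, then $\mathbb E\,g(X)\ge q^2g(O)$.*

**Theorem 8** (Buchbinder et al. [2]; Grötschel et al. [7]). *The randomized double greedy algorithm maximizes a non-negative submodular function with ratio $1/2$, using $O(n)$ queries. A supermodular function can be maximized exactly in polynomial time.*

List the blocks as $V_1,\dots,V_k$ in order of increasing size, allowing empty blocks. The following is a block version of the splitting algorithm of [11].

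> **Algorithm 1: Block Split**, with parameter $J\in\{0,\dots,k-1\}$.
>
> For each assignment of $V_1,\dots,V_J$:
> 1. Assign $V_{J+1},\dots,V_{k-1}$ independently at random. In the submodular case, use uniform bits. In the supermodular case, set each block to all zeros or all ones by a fair coin.
> 2. Optimize over $V_k$ using Theorem 8.
>
> Return the best set found.

**Proposition 9.** *Block Split runs in time $2^{Jn/k}\operatorname{poly}(n)$. On non-negative functions, its ratio is at least $\frac12\,4^{J+1-k}$ for submodular rank $r$, and at least $2^{J+1-k}$ for supermodular rank $r$.*

*Proof.* The $J$ smallest blocks contain at most $Jn/k$ coordinates. Consider the iteration that agrees with an optimum on these blocks. Starting from that optimum, replace $V_{J+1},\dots,V_{k-1}$ by their random assignments, one at a time.

In the submodular case, each replacement retains a quarter of the value in expectation, by Theorem 7. In the supermodular case it retains half, because a non-negative supermodular $g$ on a block $V$ satisfies
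$$g(\emptyset)+g(V)\ge g(A)+g(V\setminus A)\ge g(A).$$
Now apply Theorem 8 to $V_k$. ∎

### 3.1 Polynomially Many Queries

We show that Block Split with $J=0$ is optimal.

**Theorem 10** (Approximation thresholds). *Given the orders, non-negative functions can be maximized in polynomial time with ratio*

1. *$2^{1-2^r}$ for submodular rank at most $r$;*
2. *$2^{1-2^{r-1}}$ for supermodular rank at most $r$.*

*For every $\epsilon>0$, exceeding either ratio by $\epsilon$ requires $e^{\Omega(n)}$ queries.*

The lower bounds in this section share a setup. Assume $n=2k\ell$, since leftover coordinates can be made irrelevant. Take $k$ blocks of size $2\ell$. Let $O$ contain $\ell$ uniformly random elements of each block, chosen independently across blocks. For a set $S$, define
$$x_j=\frac{|S\cap O\cap V_j|}{\ell},\qquad y_j=\frac{|(S\setminus O)\cap V_j|}{\ell},\qquad u_j=x_j-y_j,\qquad w_j=x_j+y_j-1 .$$
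The vector $w$ does not depend on $O$. At $S=O$ we have $x_j=u_j=1$ and $y_j=w_j=0$.

We call $F_{x_jx_j}$, $F_{x_jy_j}$ and $F_{y_jy_j}$ the *block derivatives* of a function $F(x,y)$. By Lemmas 3 and 6, the associated set function has submodular rank at most $r$ if all block derivatives are non-positive. It has supermodular rank at most $r$ if they are all non-negative.

Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

*Proof of Theorem 10.* Proposition 9 gives the algorithms. For the first lower bound, let
$$F=\prod_{j=1}^k x_j(1-y_j)+\prod_{j=1}^k(1-x_j)y_j
=\prod_{j=1}^k\frac{(1+u_j)^2-w_j^2}{4}+\prod_{j=1}^k\frac{(1-u_j)^2-w_j^2}{4}.$$
Setting $u=0$ gives
$$F_0=2\prod_{j=1}^k\frac{1-w_j^2}{4}\le 2^{1-2k}.$$
Both $F$ and $F_0$ are non-negative and have non-positive block derivatives. Also $F=1$ at $O$.

The polynomial $R=F-F_0$ is even in $u$ and vanishes at $u=0$. Hence $R=O(\|u\|^2)$ and $\nabla R=O(\|u\|)$, with constants depending only on $k$.

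For $0<\delta<1$, put $\psi=\chi(1+\delta\ln\|u\|)$, with $\psi=0$ at $u=0$. This function vanishes for $\|u\|\le e^{-1/\delta}$ and equals one for $\|u\|\ge1$. Its first derivatives are $O(\delta/\|u\|)$ and its second derivatives are $O(\delta/\|u\|^2)$. Define
$$f_*=F_0+\frac{\epsilon}{2k}\sum_j(1-w_j^2),\qquad f_O=f_*+\psi R .$$
Since $F_0+\psi R=(1-\psi)F_0+\psi F$, we have $f_O\ge0$ and $f_O(O)\ge1$. For any block derivative $D$,
$$Df_O=(1-\psi)DF_0+\psi\,DF+O(\delta)-\epsilon/k .$$
This is negative once $\delta$ is small enough in terms of $k$ and $\epsilon$. Thus $f_O$ has submodular rank at most $r$.

For fixed $S$ we have $u_j=2(x_j-\mathbb Ex_j)$. Hoeffding's inequality for sampling without replacement [8] gives $\Pr[|u_j|\ge t]\le2e^{-\ell t^2/2}$. So $f_O(S)\ne f_*(S)$ with probability $e^{-\Omega(n)}$. Since $f_*\le2^{1-2k}+\epsilon/2$, Lemma 5 proves the claim.

For the second lower bound, use
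$$F=\prod_j\frac{1+u_j}{2}+\prod_j\frac{1-u_j}{2},\qquad F_0=2^{1-k},\qquad f_*=F_0+\frac{\epsilon}{2k}\sum_jw_j^2 .$$
Again $F$ is non-negative, even in $u$, and equal to one at $O$. The block derivatives of $F$ and $F_0$ vanish. Those of $f_O=f_*+\psi(F-F_0)$ are therefore $\epsilon/k+O(\delta)>0$. The rest of the argument is unchanged. ∎

**Remark 11** (Unknown orders). By Theorem 7, a uniformly random set has ratio $2^{-2^r}$ for submodular rank $r$. Knowing the orders is thus worth at most a factor of two. For supermodular rank the orders are essential, since the indicator function of any single point has supermodular rank one.

### 3.2 Exponentially Many Queries

We next ask how a larger budget is best spent. For submodular rank, one can ignore the blocks altogether.

**Theorem 12** (Trade-off for submodular rank). *There is an absolute constant $C$ such that the following holds for all $r\ge1$, $q\in(1/2,1)$ and $\epsilon>0$. For non-negative functions of submodular rank at most $r$:*

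1. *The best of $2^{(1-H(q))n+O(\sqrt n)}$ uniformly random sets has ratio at least $q^{2^r}-\epsilon$.*
2. *Ratio $Cq^{2^r}$ requires $2^{(1-H(q))n-O(\log n)}$ queries.*

We use the usual bound on Hamming balls. For $q\ge1/2$, a uniform point of $\{0,1\}^N$ agrees with a fixed point in at least $qN$ coordinates with probability at most $2^{-(1-H(q))N}$. Conditioning a block to contain exactly $\ell$ ones increases probabilities by a factor of at most $2\ell+1$.

*Proof.* For the first part, scale so that $\max f=1$, and assume $\epsilon<q^{2k}$. Let $\nu$ be the law of a point that agrees with an optimum independently with probability $q$ in each coordinate. Applying Theorem 7 to each block gives $\mathbb E_\nu f\ge q^{2k}$. Hence $E=\{f\ge q^{2k}-\epsilon/2\}$ satisfies $\nu(E)\ge\epsilon/2$.

By Chebyshev's inequality, outside a set of $\nu$-measure $\epsilon/4$ the number of agreements is $qn+O(\sqrt n)$. Each such point has mass $2^{-H(q)n+O(\sqrt n)}$. Therefore $|E|\ge2^{H(q)n-O(\sqrt n)}$, and the stated number of samples hits $E$ with probability at least $1-\epsilon/2$.

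For the second part, put
$$B=2\max|\chi'|+\max|\chi''|,\qquad C=16e^4B,\qquad \kappa=Cq^{2k}/2 .$$
We may assume $Cq^{2k}\le1$. Let $t_j=(1+u_j)/2$ be the fraction of $V_j$ on which $S$ agrees with $O$. Define
$$g_j=x_j(1-y_j),\qquad \omega_j=1-w_j^2/4,\qquad T=2\sum_j(t_j-q),$$
$$f_*=\kappa\prod_j\omega_j,\qquad f_O=f_*+\chi(T)\prod_jg_j .$$

We check the rank. A block derivative of $f_*$ in block $j$ equals $-\frac\kappa2\prod_{i\ne j}\omega_i$. A block derivative of the second term is non-positive unless $0<T<1$. In that range it is at most $B\prod_{i\ne j}g_i$. Indeed, the block derivatives of $g_j$ are non-positive, while $g_j$ and the first derivatives of $g_j$ and $T$ are at most one in absolute value.

To bound this product, note that
$$g_i=t_i^2-w_i^2/4\le t_i^2\omega_i\le q^2e^{2(t_i-q)/q}\omega_i .$$
When $T<1$ we have $\sum_{i\ne j}(t_i-q)\le\frac12+q\le2q$. Hence
$$B\prod_{i\ne j}g_i\le Be^4q^{2k-2}\prod_{i\ne j}\omega_i\le\frac\kappa2\prod_{i\ne j}\omega_i .$$
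So $f_O$ is non-negative and has submodular rank at most $r$.

On $[1/2,1]$ we have $q\ge4^{-(1-q)}$, and by assumption $q^{2k}\le1/4$. Thus $T=2k(1-q)\ge1$ at $O$, which gives $f_O(O)\ge1$.

Finally, $f_O(S)\ne f_*(S)$ requires $T>0$. This means that $S$ agrees with $O$ in more than $qn$ coordinates, which has probability at most $(2\ell+1)^k2^{-(1-H(q))n}$. Since $f_*\le\kappa$, Lemma 5 gives the stated bound for ratio $2\kappa$. ∎

For supermodular rank, Block Split is optimal up to a factor polynomial in $k$.

**Theorem 13** (Trade-off for supermodular rank). *There is an absolute constant $C$ such that the following holds for all $r\ge1$ and $0\le J\le k-1$. For non-negative functions of supermodular rank at most $r$ with given orders, ratio $2^{J+1-k}$ is attainable with $2^{Jn/k}\operatorname{poly}(n)$ queries. Ratio $Ck^5\,2^{J+1-k}$ requires $2^{(J+1/2)n/k-O(\log n)}$ queries.*

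*Proof.* The first statement is Proposition 9. For the second, let $p=1/(32k^2)$ and $\phi(v)=\max(0,1-v/p)^2$. Define
$$g_j=\frac{\phi(1-x_j)+\phi(y_j)}2,\qquad \theta_j=\chi\Big(2-\frac{1-x_j}{p}\Big)\chi\Big(2-\frac{y_j}p\Big),\qquad \Theta=\sum_j\theta_j .$$
Then $0\le g_j\le1$, and the block derivatives of $g_j$ are non-negative. Moreover, $g_j\le1/2$ unless $\theta_j=1$. Put
$$f_*=\kappa\sum_jw_j^2,\qquad f_O=f_*+\chi(\Theta-J)\prod_jg_j .$$

Expand a block derivative of the second term in block $j$. The term in which both derivatives fall on $g_j$ is non-negative. The other terms vanish unless $J<\Theta<J+1$. In that range at most $J$ blocks have $\theta_i=1$, so $\prod_{i\ne j}g_i\le2^{J+1-k}$.

The first derivatives of $g_j$ and $\theta_j$ are $O(1/p)$, and the second derivatives of $\theta_j$ are $O(1/p^2)$, with absolute constants. So a choice $\kappa=C'k^42^{J+1-k}$, with $C'$ absolute, makes every block derivative of $f_O$ non-negative. We have $f_O(O)=1$ and $f_*\le k\kappa$.

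If $f_O(S)\ne f_*(S)$, then at least $J+1$ blocks have $\theta_j>0$. In each of them, $S$ and $O$ differ on less than a $2p$ fraction of the coordinates. Since $H(2p)\le2\sqrt{2p}=1/(2k)$, this has probability at most
$$2^k(2\ell+1)^k\,2^{-(J+1)(1-1/(2k))n/k}\le2^{-(J+1/2)n/k+O(\log n)} .$$
Lemma 5 completes the proof, with $C=2C'$. ∎

**Remark 14** (Sampling and splitting). Suppose $J/k=1-H(q)$. For submodular rank, Block Split guarantees $2\cdot(2^{-H(q)})^{2k}$, while sampling guarantees about $q^{2k}$. Since $q>2^{-H(q)}$ on $(1/2,1)$, sampling is better by a factor exponential in $k$.

## 4 Maximization of Monotone Functions

We now maximize a monotone function with $f(\emptyset)=0$ subject to $|S|\le m$, where $1\le m\le n$. This is a setting in which [11] gives constant ratios for bounded elementary rank. Put
$$K=2^r,\qquad \lambda=\max(1/m,\ m/n),\qquad d=\lfloor m/K\rfloor .$$

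The algorithm below uses two chunk sizes. They play the same role as the elementary procedures for the densest subgraph problem [5].

> **Algorithm 2: Chunk Greedy.**
>
> If $m<K$, search exhaustively. Otherwise, for each $c\in\{1,d\}$:
> 1. Partition $[n]$ into $\lceil n/c\rceil$ chunks of size at most $c$.
> 2. For each union of at most $K-1$ chunks, add $d$ further elements greedily.
>
> Return the best set found.

**Theorem 15** (Cardinality constraints). *For normalized monotone functions of submodular rank at most $r$:*

1. *Chunk Greedy uses $n^{O(K)}$ queries and has ratio $\Omega(\lambda^{K-1})$.*
2. *Every algorithm using $Q\ge1$ queries has ratio $O\big(\log n\cdot(\lambda\log(nQ))^{K-1}\big)$.*

*The constants depend only on $r$. In the worst case over $m$, the best ratio with polynomially many queries is therefore $\tilde\Theta(n^{-(2^r-1)/2})$.*

*Proof.* Both statements are trivial for $m<K$. So assume $m\ge K$, which gives $d\ge m/(2K)$.

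*The algorithm.* Every candidate has size at most $Kd\le m$. Split each block according to the sign of $\tau^{(1)}$. This gives parts $W_1,\dots,W_K$, and by Lemma 3 the function $f$ is submodular in each part.

Let $O$ be optimal. For one of the two values of $c$, it meets at most $D=4K/\lambda$ chunks. Non-negative submodular functions are subadditive. Hence we can replace $O\cap W_1$ by its intersection with one chunk and lose a factor of at most $D$. Repeat this in $W_2,\dots,W_{K-1}$. By monotonicity, some union $A$ of at most $K-1$ chunks satisfies
$$f(A\cup(O\cap W_K))\ge v:=f(O)/D^{K-1}.$$
For every $S\supseteq A$, monotonicity and submodularity in $W_K$ give
$$v-f(S)\le\sum_{i\in O\cap W_K}\big(f(S\cup\{i\})-f(S)\big).$$
Each greedy step from $A$ therefore closes at least a $1/m$ fraction of the gap to $v$. The final value is at least $(1-e^{-1/(2K)})v$.

*The hard instance.* Take parts $W_1,\dots,W_K$ of size $N=\lfloor n/K\rfloor$, and make the remaining coordinates irrelevant. Let $O$ contain $d$ uniformly random elements of each part.

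We construct $f_O$ so that $\partial_{ij}f_O\le0$ within each part and $\partial_{ij}f_O\ge0$ between parts. Such a function has submodular rank at most $r$. To see this, pair the parts into $k$ blocks, give paired parts opposite signs in $\tau^{(1)}$, and apply Lemma 3.

Within one part, let $z$ count the elements of $S\cap O$, let $t$ count those of $S\setminus O$, and let $s=z+t$. Let $\theta$ be the concave $C^1$ function on $[0,\infty)$ with $\theta(v)=v$ on $[0,1]$, $\theta''=-1$ on $(1,2)$, and $\theta=3/2$ on $[2,\infty)$. For a parameter $\Lambda\ge6$, define
$$\beta=\Lambda\Big(1+\frac{(d+t)d}{N}\Big),\qquad b=2\Lambda\Big(1+\frac{(d+s)d}N\Big),\qquad \zeta=\beta\,\theta(z/\beta),$$
$$\gamma=t+2\int_0^s\ln\frac{1+N}{1+v}\,dv,\qquad h=\gamma+\zeta .$$
Direct differentiation gives
$$0\le\zeta\le\min(z,b),\qquad 0\le\zeta_z\le1,\qquad 0\le\zeta_t\le\tfrac32\beta_t\le b_t,\qquad \zeta_{zz},\ \zeta_{tt}\le0,$$
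and, since $z\le d\le N$,
$$\zeta_{zt}\le\frac{2\beta_t}{\beta}=\frac2{N/d+d+t}\le\frac2{1+s}.$$
All second derivatives of $\gamma$ equal $-2/(1+s)$. So both $\gamma$ and $h$ are non-negative and non-decreasing, with non-positive second derivatives.

From now on, subscripts index the parts. Define
$$f_O=\prod_{l=1}^K z_l-\prod_{l=1}^K\zeta_l+\sum_{l=1}^K h_l\prod_{i\ne l}b_i .$$

*Monotonicity and rank.* Clearly $f_O(\emptyset)=0$. Fix all parts except $W_l$, and put $P=\prod_{i\ne l}b_i$ and $\tilde P=\prod_{i\ne l}\zeta_i$. Then $f_O$ is a non-decreasing affine function of $(z_l,t_l)$ plus
$$(P-\tilde P)h_l+\tilde P\gamma_l .$$
Since $P\ge\tilde P\ge0$, the function $f_O$ is monotone and submodular in $W_l$.

Next differentiate in one variable of part $l$ and one variable of part $i\ne l$, denoting these derivatives by primes. After dropping non-negative terms, the mixed derivative is at least
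$$z_l'z_i'\prod z_j-\zeta_l'\zeta_i'\prod\zeta_j+(b_l'h_i'+h_l'b_i')\prod b_j,$$
where the products run over $j\ne l,i$. If both variables are $z$-variables, the first term dominates the second. Otherwise we may assume that the variable in part $l$ is $t_l$. Then $\zeta_l'\le b_l'$ and $\zeta_i'\le h_i'$, so the third term dominates the second. Hence the mixed derivative is non-negative, as required.

*The gap.* Suppose $z_l\le\beta_l$ in every part. Then $\zeta_l=z_l$, the first two products in $f_O$ cancel, and $f_O$ equals
$$f_*=\sum_l\Big(s_l+2\int_0^{s_l}\ln\frac{1+N}{1+v}\,dv\Big)\prod_{i\ne l}b_i .$$
This function does not depend on $O$.

For fixed $S$, the count $z_l$ is hypergeometric with mean $s_ld/N$, and $\beta_l\ge\Lambda(1+s_ld/N)$. The Chernoff bound $\Pr[z_l\ge R]\le2^{-R}$ for $R\ge6\,\mathbb Ez_l$ holds for sampling without replacement [8]. It gives $\Pr[f_O(S)\ne f_*(S)]\le K2^{-\Lambda}$.

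Since $h_l\ge\zeta_l$ and $b_l\ge\zeta_l$, we have $f_O(O)\ge d^K$. On feasible sets,
$$f_*=O\big(m\log n\cdot(\Lambda(1+m^2/n))^{K-1}\big)=O\big(d^K\log n\cdot(\Lambda\lambda)^{K-1}\big).$$
Apply Lemma 5 with $\Lambda=6+\log_2((Q+1)n^K)$. The error term is at most $Kn^{-K}\le K\lambda^{K-1}$. ∎

## 5 Minimization

For minimization we obtain a tight answer for each choice of orders. Here $r$ may depend on $n$.

**Theorem 16** (Query complexity of minimization). *Fix orders $\tau^{(1)},\dots,\tau^{(r)}$ whose largest block has size $L$. Functions with a submodular decomposition in these orders can be minimized in time $2^{n-L}\operatorname{poly}(n)$.*

*Conversely, suppose an algorithm approximates the minimum of every such non-negative function within a finite factor, with probability at least $1/2$. Then it needs at least $2^{n-L-1}-1$ queries. For submodular rank $r$, the worst case is $L=\lceil n/2^{r-1}\rceil$.*

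*Proof.* For the upper bound, enumerate the coordinates outside a largest block and minimize over that block.

For the lower bound, we construct a function that is strictly submodular in each block but has $2^{n-L}$ minimizers. Write the blocks as the left-aligned rows of an array, which has $L$ columns. Let $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise. Let $\pi_j$ be the product of the $\sigma_i$ over the column containing $j$. Write $i\prec j$ if $i$ lies to the left of $j$ in the same row. Define
$$f_*=1+\sum_{j=1}^n(1-\pi_j)\Big(n-\sum_{i\prec j}\sigma_i\sigma_j\Big).$$
The last factor is always positive. So $f_*\ge1$, with equality exactly on the set $\mathcal C$ of points whose column products all equal one. We have $|\mathcal C|=2^{n-L}$.

The monomial $\pi_j$ contains at most one variable from each row. The same holds for $\sigma_i\sigma_j\pi_j$ when $i\prec j$, because $\sigma_j^2=1$. These monomials contribute nothing to second differences within a row. Only the terms $-\sigma_i\sigma_j$ contribute, so $\partial_{ij}f_*=-4$ whenever $i,j$ lie in the same block.

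Choose $O$ uniformly from $\mathcal C$. Let $f_O$ agree with $f_*$ except that $f_O(O)=0$. This changes each second difference by at most one, so Lemma 3 gives a decomposition of $f_O$ in the given orders. The only set within a finite factor of the minimum is $O$. Lemma 5, with $\eta=2^{L-n}$, gives $(Q+1)2^{L-n}\ge1/2$. ∎

For elementary rank $r+1$, the blocks are $r$ singletons and their complement. Theorem 16 then gives $2^r$ up to polynomial factors, which is the number of pieces in the split of [11]. For unrestricted rank two it already gives $2^{n/2}$.

Table 1 compares our results with the classical ones.

**Table 1.** Optimal ratios and query complexities. Ratios refer to polynomially many queries. The last column is the worst case over the orders and, in the third row, over $m$.

| Problem | Prior work: standard order | This work: rank $r$ |
|---|---|---|
| Non-negative submodular maximization | $1/2$ [2, 6] | $2^{1-2^r}$ (Thm 10) |
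| Non-negative supermodular maximization | $1$ [7] | $2^{1-2^{r-1}}$ (Thm 10) |
| Monotone submodular maximization, cardinality constraint | $1-e^{-1}$ [10, 13] | $\tilde\Theta(n^{-(2^r-1)/2})$ (Thm 15) |
| Submodular minimization, number of queries | $\operatorname{poly}(n)$ [7] | $2^{(1-2^{1-r})n+O(\log n)}$ (Thm 16) |

## 6 Conclusion

We determined what a bound on the submodular or supermodular rank provides for optimization with value queries. Every fixed rank admits a constant ratio for unconstrained maximization, and the optimal constant decays doubly exponentially in the rank. Cardinality constraints force a polynomial loss already at rank one. Minimization becomes exponentially hard at rank two.

Some finer questions remain open. We have not determined the exact threshold for submodular rank when the orders are unknown, the best constant in Theorem 12, or the lower-order factors in Theorems 13 and 15. It would also be interesting to know whether the exponent in Theorem 15 persists for general matroid constraints.
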